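# The Price of a Closed Form for Primal-Only Potential Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For linear programs in $n$ variables, Todd's primal-only potential function ensures precision $t$ in $O(\sqrt n\,t)$ iterations, but it is defined by a minimization over the dual. Karmarkar's function is given by a formula, but it ensures only $O(nt)$. We show that a contrast of this kind is unavoidable.

Consider any function of the data and the primal point that can always be reduced by one within the Dikin ellipsoid, and whose reduction by more than $rt+\rho\ell+K$ gains $t$ bits of precision. Here $2^\ell$ is the ratio of the largest to the smallest component of the starting point, and $K$ depends only on $n$ and on the initial proximity to the central path. For scale-invariant functions one can take $\rho=0$. If the function can be evaluated by $R$ polynomial-size rounds of rational linear algebra and comparisons, followed by logarithms, then $r(\rho+R\sqrt{\ln n})=\Omega(n)$, even when the optimal value is supplied. Thus a scale-invariant closed form ($R=O(1)$) can improve on Karmarkar's rate by at most a factor $O(\sqrt{\ln n})$. We also construct closed forms that are not scale invariant and attain the trade-off for $\sqrt{\ln n}\le\rho\le\sqrt n$.

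**Key words.** Linear programming, interior point algorithm, potential function, lower bound.

## 1 Introduction

Potential functions have been used to prove the polynomiality of interior-point algorithms since Karmarkar [10]; Todd [21] surveys the subject. The proofs have two parts: a short step reduces the function by a constant, and a large total reduction forces a small error in the objective. Karmarkar's function involves only the primal point and the optimal value, and gives $O(nt)$ iterations for precision $t$. The primal-dual function of Tanabe [18] and Todd and Ye [22] gives $O(\sqrt n\,t)$; see Ye [25] and Kojima, Mizuno and Yoshise [11]. The primal-step methods of Freund [5] and Gonzaga [8] reach the same bound, but they maintain a dual solution or a specially updated lower bound in addition to the primal point.

Todd [20] obtained $O(\sqrt n\,t)$ from a function $\psi(x)$ of the primal point alone, by minimizing the primal-dual function over the dual. Liao [12] built several algorithms on $\psi$, working around the fact that neither its value nor its gradient is available. The fastest of them in Liao's tests perform a line search on an explicit primal function, and their guarantee falls back to $O(nt)$. Liao's conclusion remarks that no primal-only function other than $\psi$ was known to ensure $O(\sqrt n\,t)$ iterations.

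One would like a formula that does the work of $\psi$. It might be Karmarkar's function corrected by norms of projections, determinants, or ratio tests. In this paper we prove that no such formula is scale invariant, and we determine how much invariance has to be given up. The notion of a potential function is that of the abstract, made precise in Definition 2.1. It assumes no convexity, no continuity and no particular algebraic shape. The results are as follows.

- A scale-invariant potential function with $r=O(\sqrt n)$ must oscillate $2^{\Omega(n)}$ times as the constraint matrix moves along some parabola, with all other arguments fixed. The exponent has the right order.
- A potential function that is evaluated in $R$ polynomial-size rounds of rational linear algebra satisfies $r(\rho+R\sqrt{\ln n})=\Omega(n)$. This needs no complexity assumption.
- For $1\le a\le\sqrt n$ there is a closed form with $r=5n/a$ and $\rho=2a$. Its reducing step follows an arc, and we do not analyze the cost of computing that step.

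These statements concern what a constant reduction per iteration can certify. They are not lower bounds on the running time of a given algorithm. Earlier lower bounds, such as those of Anstreicher [1], McDiarmid [13], Powell [17] and Todd and Ye [23], treat particular functions or algorithms. We know of none that treats all explicit potential functions.

Several ingredients come from elsewhere. Bounding parallel algebraic computation by the number of breakpoints of a parametric linear program is due to Mulmuley [15]; Telgarsky [19] counts oscillations in a similar way. The algebraic degree of the central path is studied by De Loera, Sturmfels and Vinzant [2]. Our difficulty is that an arbitrary potential function need not compute any prescribed quantity. We extract one from it by a hybrid argument of the kind introduced by Goldwasser and Micali [7].

Section 2 describes the model. In Section 3 we prove the oscillation bound, and in Section 4 we derive its consequences for algebraic programs and Boolean circuits. The matching upper bounds are given in Section 5.

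## 2 The primal-only model

Let $n\ge2$. The primal and dual problems are

$$\min\{c^Tx: Ax=b,\ x\ge0\}\qquad (P)$$

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}\qquad (D)$$

with $x,s\in R^n$. As in [12], $F_+(P)$ and $F_+(D)$ are the sets of strictly positive feasible $x$ and $s$, and $v(P)$ is the optimal value. We write $e$ for the all-ones vector, $X=\operatorname{diag}(x)$, and $P_A$ for the orthogonal projection onto the null space of $A$.

We call $(P)$ *admissible* if $A$ has full row rank, $F_+(P)\neq\emptyset$, the optimal set is nonempty and bounded, and the objective is not constant on the feasible set. Then $g(x):=c^Tx-v(P)$ is positive on $F_+(P)$. Also, for each $\mu>0$ there is a central pair $x(\mu)\in F_+(P)$, $s(\mu)\in F_+(D)$ with $x_j(\mu)s_j(\mu)=\mu$ for all $j$. For feasible $x$ and $(y,s)$,

$$x^Ts=g(x)+(v(P)-b^Ty),\tag{1}$$

and both terms are nonnegative.

The primal-dual function, Todd's function and Karmarkar's function (in its affine form) are

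$$\phi_q(x,s):=q\ln(x^Ts)-\sum_j\ln(x_js_j)-n\ln n,$$

$$\psi(x):=\min_{s\in F_+(D)}\phi_{n+\sqrt n}(x,s),\qquad \phi^K(x):=2n\ln g(x)-\sum_j\ln x_j .$$

The quantity $\phi_n(x,s)$ measures proximity to the central path. With $\beta_j:=nx_js_j/x^Ts$ it equals $\sum_j(\beta_j-1-\ln\beta_j)$, a sum of nonnegative terms. Hence $\phi_n\ge0$, and

$$\phi_n(x,s)\le\kappa\quad\Longrightarrow\quad x_js_j\ge \exp(-\kappa-1)\,x^Ts/n\ \text{ for all }j.\tag{2}$$

Finally, let $\ell(x):=\log_2(\max_jx_j/\min_jx_j)$.

**Definition 2.1** *Let $\Phi$ assign to every admissible problem in $n$ variables a real function on $F_+(P)$, and let $r,\rho\ge0$. We call $\Phi$ a potential function of type $(r,\rho)$ if there is a nondecreasing function $K\ge0$, independent of $(A,b,c)$, such that every admissible problem has the following properties.*

*(A1) For every $x\in F_+(P)$ there is $x^+\in F_+(P)$ with $\|X^{-1}(x^+-x)\|\le1$ and $\Phi(x^+)\le\Phi(x)-1$.*

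*(A2) If $x^0,x\in F_+(P)$, $s^0\in F_+(D)$, $t\ge0$ and $g(x)\ge2^{-t}(x^0)^Ts^0$, then*

$$\Phi(x^0)-\Phi(x)\le rt+\rho\,\ell(x^0)+K(\phi_n(x^0,s^0)).\tag{3}$$

Thus the right side of (3) bounds the number of iterations that can pass before $t$ bits are gained. We call $r$ the *rate*. The function $K$ may depend on $n$ and may grow arbitrarily fast.

**Proposition 2.2**

*(a) A constant multiple of $\psi$ has type $(O(\sqrt n),0)$.*

*(b) The function $4\phi^K$ has type $(6n,0)$.*

*(c) Every potential function has $r\ge\sqrt n/5$.*

**Proof.** Write $\kappa=\phi_n(x^0,s^0)$.

(a) Todd [20] proves that the minimum defining $\psi$ is attained, and that from every point a step of scaled length $0.2$ reduces $\psi$ by an absolute constant; see also [12, Section 2]. Property (A2) follows from $\psi(x)\ge\sqrt n\ln g(x)$ and $\psi(x^0)\le\sqrt n\ln((x^0)^Ts^0)+\kappa$.

(b) Let $x^*$ be optimal, $z=X^{-1}x^*$ and $\bar d=(z-e)/\|z-e\|$. Take $x^+=X(e+\bar d/3)$. Concavity of the logarithm and the standard bound $-\sum_j\ln(1+\bar d_j/3)\le-e^T\bar d/3+1/12$ give

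$$\phi^K(x^+)-\phi^K(x)\le-\frac{n+e^Tz}{3\|z-e\|}+\frac1{12}\le-\frac14 .$$

Next, $\phi_n(x,s^0)\ge0$ and (1) give

$$\sum_j\ln\frac{x_j}{x_j^0}\le\kappa+n\ln\frac{x^Ts^0}{(x^0)^Ts^0}\le\kappa+n\max\Big\{0,\ln\frac{g(x)}{g(x^0)}\Big\}.$$

Under the hypothesis of (A2) we have $g(x)\ge2^{-t}g(x^0)$, and therefore

$$\phi^K(x^0)-\phi^K(x)\le 2nt\ln2+\kappa.\tag{4}$$

(c) Minimize $e^Tx$ subject to $x_1=\dots=x_n\ge0$, with $x^0=s^0=e$. After $J$ steps of (A1) the gap is at least $n(1-1/\sqrt n)^J$. So (A2) gives $J\le-rJ\log_2(1-1/\sqrt n)+K(0)$. Letting $J\to\infty$ yields $r\ge(\sqrt n-1)\ln2\ge\sqrt n/5$. $\square$

There are two natural situations in which $\rho=0$.

First, call $\Phi$ *scale invariant* if rescaling the variables by a positive diagonal matrix changes it only by an additive constant. Both $\psi$ and $\phi^K$ are scale invariant. For such a function we may rescale $x^0$ to $e$ in (3), so type $(r,\rho)$ implies type $(r,0)$.

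Second, suppose that $\Phi$ is Lipschitz in $(\ln x_j)_j$ with a constant depending only on $n$, and that (3) holds with $\rho=0$ for central starting pairs. Then it holds with $\rho=0$ for all starting pairs, after $K$ is enlarged. Indeed, for $\mu=(x^0)^Ts^0/n$, orthogonality gives $(x^0)^Ts(\mu)+x(\mu)^Ts^0=2n\mu$. By (2), each ratio $x_j(\mu)/x_j^0$ then lies between $1/(2n)$ and $2n\exp(\kappa+1)$.

We now define a measure of how intricately $\Phi$ depends on the matrix. It uses differences of values, because a potential function matters only up to an additive constant on each problem.

**Definition 2.3** *A test family consists of admissible problems $(A(\lambda),b,c)$, for $\lambda\in\{\lambda_1<\dots<\lambda_{2N}\}$, with a common optimal value and two common strictly feasible points $x,x'$. The entries of $A(\lambda)$ are polynomials of degree at most two. Let $\Delta(\lambda):=\Phi(x)-\Phi(x')$ for the problem with parameter $\lambda$. The alternation number $\omega(\Phi)$ is the supremum of those $N\ge0$ for which some test family and some number $\theta$ satisfy*

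$$\Delta(\lambda_{2j-1})\le\theta<\Delta(\lambda_{2j}),\qquad j=1,\dots,N.$$

For example, $\omega(\phi^K)=0$.

## 3 The lower bound

We shall build a small linear program, called a block, that hides one bit. A certain point of the block, with gap about $2^{-T}$, is nearly central if the bit is 0. If the bit is 1, about $\sqrt k\,T$ steps from that point are needed before the gap can be reduced substantially, where $k$ is a parameter of the block. A potential function that cannot read the bit must keep this many units in reserve. We show that, for $m$ independent blocks, the reserves add up and their sum must fit within about $rT$.

A *bit system* $S$ is a system $Mz\le h$, $z\ge0$ in unknowns $z\in R^p$ that has exactly one solution $z^*$, with $z^*_p\in\{0,1\}$. We call $z_p^*$ the *value* of $S$.

Let $k\ge1$ and $T\ge4$ be integers, and let $\epsilon=2^{-T}$. The *block* of $S$ minimizes $w+\sigma$ over nonnegative variables $(w,\eta,\zeta,\xi,\sigma,\tau)$ of the form

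$$\begin{aligned}
&\eta_1=\dots=\eta_k=w+u,\qquad \zeta=we+z,\qquad \xi=we+uh-Mz,\\
&\sigma=\epsilon+w-u+(1-\epsilon)z_p,\qquad \tau=2-u,
\end{aligned}\tag{5}$$

where $u\in R$ and $z\in R^p$. Substituting $u=\eta_1-w$ and $z=\zeta-we$ puts the block in standard form. Each remaining equation has a variable of its own, so the matrix has full row rank. The data $M$ and $h$ enter only the matrix, and they enter it affinely.

We use three strictly feasible points. The third is defined only when $S$ has value 1.

| point | $(w,u,z)$ | $\eta_j$ | $\zeta$ | $\xi$ | $\sigma$ | $\tau$ |
|---|---|---|---|---|---|---|
| $\bar x$ | $(1,0,0)$ | $1$ | $e$ | $e$ | $1+\epsilon$ | $2$ |
| $\check x$ | $(\epsilon,0,0)$ | $\epsilon$ | $\epsilon e$ | $\epsilon e$ | $2\epsilon$ | $2$ |
| $\hat x$ | $(\epsilon,1,z^*)$ | $1+\epsilon$ | $\epsilon e+z^*$ | $\epsilon e+h-Mz^*$ | $\epsilon$ | $1$ |

Note that $\bar x$ and $\check x$ do not depend on $M$ or $h$.

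**Lemma 3.1** *Let $\mathcal S$ be a finite set of bit systems of the same dimensions. There is a constant $C\ge3$, depending only on $\mathcal S$, with the following properties. The block of each $S\in\mathcal S$ is admissible and has optimal value 0. The components of $\check x$ and $\hat x$ lie in $[\epsilon,C]$. For every feasible point $x$ of the block:*

*(a) if $g(x)\le1$, then $x\le C\bar x$;*

*(b) if $S$ has value 0 and $g(x)\le\epsilon$, then $x\le C\check x$;*

*(c) if $S$ has value 1 and $g(x)\le\epsilon$, then $x\le C\hat x$;*

*(d) if $S$ has value 1 and $\eta_1\le1/2$, then $g(x)\ge\epsilon/C$.*

*For integer data, $\ln C$ can be taken polynomial in the largest binary length of a member of $\mathcal S$.*

**Proof.** The objective is nonnegative. It vanishes at $(w,u,z)=(0,\epsilon,\epsilon z^*)$ if the value is 0, and at $(0,1,z^*)$ if the value is 1. Thus $g=w+\sigma$.

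Let $G$ be the coefficient matrix of those inequalities among $Mz\le h$, $-z\le0$ that are tight at $z^*$. Since $z^*$ is the only solution, $Gy\le0$ implies $y=0$. Hence $\{y:Gy\le e\}$ is bounded, say by $H\ge1$ in the maximum norm. By (5), every feasible point has $G(z-uz^*)\le we$. Therefore

$$\|z-uz^*\|_\infty\le Hw,\qquad -w\le u\le2.\tag{6}$$

In the rest of the proof, implied constants depend only on $\mathcal S$.

If $g\le1$, then $w,\sigma\le1$, and (6) shows that all variables are $O(1)$. This proves (a), and it also shows that the optimal set is bounded.

In case (b), $|z_p|\le H\epsilon$, so $\sigma\ge0$ gives $-\epsilon\le u\le(2+H)\epsilon$. By (6), $z=O(\epsilon)$. Thus $\tau\le3$ and all other variables are $O(\epsilon)$.

In case (c), we have $w,\sigma\le\epsilon$ and $\eta_j,\tau\le3$. By (6), $\zeta\le2z^*+O(\epsilon)e$ and $\xi\le2(h-Mz^*)+O(\epsilon)e$.

In case (d), $u\le1/2$ and $z_p\ge u-Hw$. So $\sigma\ge\epsilon(1-u)-Hw\ge\epsilon/2-Hw$, which gives $w+\sigma\ge\epsilon/(2H)$.

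All the constants are bounded by a polynomial in $H$ and the norms of $M$, $h$ and $z^*$. The last assertion thus follows from Cramer's rule. $\square$

Fix $\mathcal S$, $k$ and $m$ such that $m$ blocks have at most $n$ variables in all. Add further copies of $\eta_1$ to the first block until the total is $n$. Given $S_1,\dots,S_m\in\mathcal S$, form the problem whose feasible set is the product of the blocks and whose objective is the sum of their objectives. It is admissible, with optimal value 0.

We say that this problem has *level* $i$ if $S_1,\dots,S_i$ have value 1 and the other systems have value 0. For $0\le j\le i$, let $x^{(j)}$ be the point that equals $\hat x$ in the first $j$ blocks and $\check x$ in the others. From now on $\bar x$ denotes the point that equals $\bar x$ in every block.

**Lemma 3.2** *Let $\Phi$ have type $(r,\rho)$, and put $E:=(r+\rho)\log_2(Cn)+K(n\ln(Cn))$. On every problem of level $i$,*

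$$-rT-E\le\Phi(x^{(i)})-\Phi(\bar x)\le\rho T+E.\tag{7}$$

*If $i\ge1$, then also*

$$\Phi(x^{(i-1)})-\Phi(x^{(i)})\ge(\sqrt k/2-\rho)T-E-1.\tag{8}$$

**Proof.** Let $(x^0,\gamma)$ be either $(\bar x,1)$ or $(x^{(i)},\epsilon)$. Take $\mu=\gamma/n$ and $s^0=s(\mu)$. By (1), $g(x(\mu))\le\gamma$, so every block of $x(\mu)$ has gap at most $\gamma$. Parts (a)–(c) of Lemma 3.1 give $x(\mu)\le Cx^0$, and hence $x^0_js^0_j\ge\gamma/(Cn)$. Also, by (1),

$$(x^0)^Ts^0\le g(x^0)+\gamma\le(3m+1)\gamma\le n\gamma .$$

It follows that $\phi_n(x^0,s^0)\le n\ln(Cn)$.

We have $\ell(\bar x)=1$ and $\ell(x^{(i)})\le T+\log_2C$. Apply (A2) with $t=T+\log_2(Cn)$ in the first case and $t=\log_2(Cn)$ in the second. For every $x\in F_+(P)$ with $g(x)\ge\epsilon/C$, we obtain

$$\Phi(\bar x)-\Phi(x)\le rT+E,\qquad \Phi(x^{(i)})-\Phi(x)\le\rho T+E.\tag{9}$$

Taking $x=x^{(i)}$ in the first inequality and $x=\bar x$ in the second proves (7).

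Now start from $x^{(i-1)}$ and take $J=\lfloor\sqrt k\,T/2\rfloor$ steps of (A1), arriving at a point $x$. In block $i$ the variable $\eta_1$ starts at $\epsilon$. It has at least $k$ equal copies, so one step multiplies it by at most $1+1/\sqrt k$. At $x$ it is therefore at most $2^{-T}\exp(T/2)\le1/2$. By Lemma 3.1(d), $g(x)\ge\epsilon/C$. Since $\Phi(x)\le\Phi(x^{(i-1)})-J$, the second inequality of (9) gives (8). $\square$

The constant $E$ does not depend on $T$. For large $T$, the next lemma shows that a potential function with a small rate must reveal something about the bit in one block. We allow an error in its evaluation, for use in Section 4.

**Lemma 3.3** *Let $\Phi$ have type $(r,\rho)$ with $r\le m\sqrt k/8$ and $\rho\le\sqrt k/8$. Let $T\ge48(E+3)$ and $|\tilde\Phi-\Phi|\le1$. Let $\pi_0$ and $\pi_1$ be probability distributions on the members of $\mathcal S$ of value 0 and 1, respectively. Then there are an index $i$, systems $S_1,\dots,S_{i-1}$ of value 1, systems $S_{i+1},\dots,S_m$ of value 0, and a number $\theta$ such that*

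$$\Pr_{S\sim\pi_1}[\Delta(S)>\theta]-\Pr_{S\sim\pi_0}[\Delta(S)>\theta]\ge\frac1{12m}.\tag{10}$$

*Here $\Delta(S):=\tilde\Phi(x^{(i-1)})-\tilde\Phi(\bar x)$, evaluated on the problem with $S_i=S$. The points $x^{(i-1)}$ and $\bar x$ do not depend on $S$.*

**Proof.** Put $U=\sqrt k\,T/8$ and $f_j=(\tilde\Phi(x^{(j)})-\tilde\Phi(\bar x))/U$. We have $rT\le mU$, $\rho T\le U$ and $E+3\le U/6$. So on a problem of level $i$, Lemma 3.2 gives

$$-m-\tfrac16\le f_i\le\tfrac76,\qquad f_{i-1}\ge f_i+\tfrac{17}6\quad(\text{if }i\ge1).\tag{11}$$

Draw a random problem of level $i$ by choosing the systems independently, the first $i$ from $\pi_1$ and the others from $\pi_0$. Let $V_i$ be the mean of $f_i$ on this problem. By (11), $V_0-V_m\le m+4/3$. Hence $V_{i-1}-V_i\le7/3$ for some $i\ge1$.

For this $i$, let $f=\min\{f_{i-1},4\}$. At level $i-1$ we have $f=f_{i-1}$, whose mean is $V_{i-1}$. At level $i$, (11) gives $f\ge f_i+17/6$, because $f_i+17/6\le4$. The mean of $f$ at level $i$ is thus at least $V_i+17/6\ge V_{i-1}+1/2$.

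The two random problems differ only in the distribution of $S_i$. We can therefore fix the other systems so that the mean of $f$ under $\pi_1$ still exceeds its mean under $\pi_0$ by at least $1/2$. Since $f$ takes its values in $[-m-1,4]$, this says that

$$\int_{-m-1}^4\Big(\Pr_{\pi_1}[f>\theta']-\Pr_{\pi_0}[f>\theta']\Big)\,d\theta'\ge\frac12 .$$

For some $\theta'<4$ the integrand is at least $1/(2(m+5))\ge1/(12m)$. Take $\theta=U\theta'$. $\square$

It remains to find small bit systems whose value alternates rapidly with a parameter. We use a deformed cube whose vertices project onto a parabola. Such cubes are known; see Gärtner, Helbling, Ota and Takahashi [6]. The identity behind the version below is also used by Yarotsky [24].

**Lemma 3.4** *Let $\lambda=i/2^p$ with $i\in\{0,\dots,2^p-1\}$, and put $z_0:=\lambda$. Then*

$$0\le z_j,\quad z_j\le2z_{j-1},\quad z_j\le2-2z_{j-1}\quad(1\le j\le p),\qquad\sum_{j=1}^p4^{-j}z_j\ge\lambda-\lambda^2\tag{12}$$

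*is a bit system, and its value is $i \bmod 2$.*

**Proof.** Let $\chi(y)=y(1-y)$ and $\Lambda(y)=\min\{2y,2-2y\}$. Then $\Lambda(y)+\chi(\Lambda(y))=4\chi(y)$, and $y+\chi(y)$ is strictly increasing on $[0,1]$. A solution of (12) has $0\le z_j\le\Lambda(z_{j-1})\le1$. So

$$z_j+\chi(z_j)\le4\chi(z_{j-1}),$$

with equality exactly when $z_j=\Lambda(z_{j-1})$. Multiplying by $4^{-j}$ and summing gives

$$\sum_j4^{-j}z_j+4^{-p}\chi(z_p)\le\lambda-\lambda^2.$$

The last inequality of (12) therefore forces $z_j=\Lambda(z_{j-1})$ for all $j$.

For $j\ge1$, the map $\Lambda$ sends $l/2^j$ to $l/2^{j-1}$ or to $(2^j-l)/2^{j-1}$, and so preserves the parity of the numerator. The forced point thus has $z_p=i\bmod2$. Then $\chi(z_p)=0$, and this point does satisfy (12). $\square$

**Theorem 3.5** *Every potential function $\Phi$ of type $(r,\rho)$ satisfies*

$$r\Big(\rho+\sqrt{\log_2(3n\,\omega(\Phi)+2)}\Big)\ge\frac n{1100}.$$

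*In particular, if $\rho=0$ and $r=O(\sqrt n)$, then $\omega(\Phi)\ge2^{\Omega(n)}$.*

**Proof.** Let $B\ge1$ be the factor in parentheses, and suppose that $rB<n/1100$. Put $k=\lceil64B^2\rceil\le65B^2$. Proposition 2.2(c) gives $B<\sqrt n/220$, so $k\le n/8$. Put $m=\lfloor n/(8k)\rfloor\ge n/(16k)$. Then

$$\rho\le B\le\frac{\sqrt k}8,\qquad \frac{m\sqrt k}8\ge\frac n{128\sqrt{65}\,B}>r .$$

Let $\mathcal S$ consist of the $2^k$ systems (12) with $p=k$. Each block has $4k+4\le8k$ variables, so $m$ blocks fit. Apply Lemma 3.3 with $\tilde\Phi=\Phi$, with $T$ large, and with $\pi_0,\pi_1$ uniform.

As $\lambda$ varies in block $i$, the entries of the matrix are polynomials of degree at most two in $\lambda$. The vectors $b$ and $c$, the optimal value, and the points $x^{(i-1)}$ and $\bar x$ stay fixed.

Group the parameters into the $2^{k-1}$ consecutive pairs $(2j/2^k,(2j+1)/2^k)$. By (10), at least a fraction $1/(12m)$ of these pairs have $\Delta\le\theta$ at the first member and $\Delta>\theta$ at the second. These pairs form a test family, so

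$$\omega(\Phi)\ge\frac{2^k}{24m}\ge\frac{2^k}{3n}.$$

This gives $k<B^2$, contrary to the choice of $k$. $\square$

## 4 Computational consequences

We describe a generous model for evaluating a potential function. A *program with $R$ rounds and width $W$* receives $(A,b,c,v(P),x)$. In each round it computes at most $W$ numbers. Each is a quotient of two polynomials, of degree at most $W$, in the entries of $A$ and the numbers from earlier rounds. The output is

$$y_0+\sum_{i\ge1} a_i\ln|y_i|,$$

where the $y_i$ are among the numbers of the last round.

The polynomials, the terms of the output and the coefficients $a_i$ may depend in any way on $(b,c,v(P),x)$ and on the signs of the numbers already computed. On admissible inputs the program must not divide by zero or take the logarithm of zero. A *closed form* is a program with $R=O(1)$ and $W=n^{O(1)}$.

With $W=n^{O(1)}$, one round can compute polynomially many determinants, projections and solutions of linear systems. A ratio test or a sort takes a bounded number of rounds. All dependence on $x$ and on the gap is free. The closed forms thus include Karmarkar's function with any barrier that depends on $x$ alone, or with the volumetric barrier. They also include corrections by logarithms of the norms of the affine-scaling and centering directions. Square roots of intermediate results that depend on $A$ are not allowed, except under the final logarithms.

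**Lemma 4.1** *If $\Phi$ is evaluated by a program with $R\ge1$ rounds and width $W\ge2$, then $\omega(\Phi)\le W^{O(R^2)}$.*

**Proof.** Fix a test family and one of its two points. Then $(b,c,v(P),x)$ is fixed. Put $\delta_j=2(W^2+1)^j$.

We claim that after $j$ rounds the test parameters are covered by at most $(5\delta_R)^j$ disjoint intervals, possibly single points, with the following property. On each interval, the entries of $A$ and the computed numbers are rational functions of $\lambda$ over a common nonvanishing denominator, all degrees are at most $\delta_j$, and the computed numbers have constant signs.

This holds for $j=0$. On one interval, the polynomials used in the next round are fixed. Each new number is therefore a quotient of polynomials in $\lambda$ of degree at most $W\delta_j$. Passing to a common denominator gives degrees at most $\delta_j+W^2\delta_j=\delta_{j+1}$. Cut the interval at the zeros of those new numerators and denominators that do not vanish identically. There are at most $2\delta_{j+1}$ such zeros, and hence at most $5\delta_R$ pieces. Discard the pieces that contain no test parameter. No denominator vanishes on the remaining pieces, and the claim follows.

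Intersect the intervals obtained for the two points. There are $W^{O(R^2)}$ intersections. On each one that is not a single point, $\Delta$ extends to a smooth function whose derivative is rational of degree $O(W\delta_R)$. So the test parameters are covered by $W^{O(R^2)}$ intervals on which $\Delta$ is monotone. Each of these contains at most two members of an alternating sequence. $\square$

Theorem 3.5 and Lemma 4.1 together give our main result.

**Theorem 4.2** *There is an absolute constant $c_0>0$ such that every potential function of type $(r,\rho)$ evaluated by a program with $R\ge1$ rounds and width $W\ge n$ satisfies*

$$r\,\big(\rho+R\sqrt{\ln W}\big)\ge c_0\,n .$$

*In particular, a scale-invariant potential function in closed form has rate $\Omega(n/\sqrt{\ln n})$. A scale-invariant potential function of rate $O(\sqrt n)$ needs $\Omega(\sqrt{n/\ln n})$ rounds of polynomial width for one evaluation.*

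If a scale-invariant potential function is evaluated at every iteration by a program of polynomial width, the resulting guarantee is thus never better than order $n/\sqrt{\ln n}$ rounds per bit. Karmarkar's function already gives $O(n)$.

The phenomenon is not caused by the shortness of the step in (A1). Suppose we require only $x^+\le2x$, which allows steps arbitrarily close to the boundary. Lemmas 3.2 and 3.3 remain true with $k=1$, with the same proofs. Use the systems (12) with $p\le n/8$ and $m=\lfloor n/(8p)\rfloor$. If $\rho=0$ and $r\le m/8$, the counting in Theorem 3.5 gives $\omega(\Phi)\ge2^p/(3n)$. Scale-invariant closed forms then still have rate $\Omega(n/\ln n)$.

The same construction applies to Boolean circuits, which may use bit operations and may approximate irrational functions. The conclusion is now conditional on a complexity assumption.

**Theorem 4.3** *Let $0<\delta\le1/2$. For each $n$, let $\Phi_n$ be a potential function of type $(O(n^{1-\delta}),0)$, with $K(\kappa)$ bounded by a fixed polynomial in $n$ and $\kappa$. Suppose that, for rational $(A,b,c,v(P),x)$, the value $\Phi_n(x)$ can be approximated to within 1 by Boolean circuits of size polynomial, and depth polylogarithmic, in the input length. Then every language in P has circuits of polynomial size and polylogarithmic depth; that is, P is contained in nonuniform NC.*

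**Proof.** Take a language in P and a NAND circuit of polynomial size for its inputs of length $N$. We may assume that both answers occur.

We use the standard encoding of circuit evaluation by linear inequalities, which goes back to Dobkin, Lipton and Reiss [3]. Introduce a nonnegative unknown for each input and each gate, with the output last. Fix each input by two inequalities. For a gate $z$ with inputs $z'$ and $z''$, impose

$$z\ge1-z',\qquad z\ge1-z'',\qquad z\le2-z'-z'',\qquad z\le1 .$$

Each input string gives a bit system whose value is the output of the circuit. Let $\mathcal S$ be the set of these systems, and take $k=1$.

A block has $N^{O(1)}$ variables and the rate is $O(n^{1-\delta})$. We can therefore choose $n$ and $m$, polynomial in $N$, such that $m$ blocks fit and $r\le m/8$. By Lemma 3.1, $\ln C$ is polynomial in $N$. So are $E$ and $T=\lceil48(E+3)\rceil$. All the data and points in Lemma 3.3 then have polynomial length, and each matrix entry of block $i$ depends on at most one input bit.

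Let $\tilde\Phi$ be the computed approximation. Once the other blocks and the threshold are wired in, each test "$\Delta(S)>\theta$" of Lemma 3.3 has a circuit of polynomial size and polylogarithmic depth.

We finish with a minimax argument, as in Impagliazzo [9]. For every distribution on pairs consisting of a rejected and an accepted string, (10) provides a test with expected advantage at least $1/(12m)$. The tests form a finite set of Boolean functions. By the minimax theorem, there is a distribution on tests under which every accepted string passes with probability at least $1/(12m)$ higher than every rejected string.

By Hoeffding's inequality and a union bound, some sample of $O(m^2N)$ tests reproduces all $2^N$ probabilities to within $1/(36m)$. Run these tests in parallel and compare the number passed with a threshold. This decides the language on inputs of length $N$, and adds only logarithmic depth. $\square$

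## 5 The matching upper bounds

We first show that the exponent $\Omega(n)$ in Theorem 3.5 has the right order.

**Proposition 5.1** *If $n$ is a perfect square, then $\omega(\psi)\le2^{O(n)}$.*

**Proof.** Let $q=n+\sqrt n$, an integer. A point $s\in F_+(D)$ is stationary for $\phi_q(x,\cdot)$ exactly when

$$A\big(qx/(x^Ts)-(1/s_j)_j\big)=0.\tag{13}$$

Such a point is a global minimizer. To see this, take $\tilde s\in F_+(D)$ and put $\beta=x^T\tilde s/x^Ts$. By (13), the mean of the ratios $\tilde s_j/s_j$ equals $1+(q/n)(\beta-1)$, which is at most $\beta^{q/n}$. Hence $\sum_j\ln(\tilde s_j/s_j)\le q\ln\beta$.

Fix a test family and a number $\theta$. Let $Z$ be the set of real $\lambda$ for which there are positive dual slacks $s,s'$ that satisfy (13) for $x,x'$, respectively, and

$$(x^Ts)^q\prod_jx'_js'_j>\exp(\theta)\,((x')^Ts')^q\prod_jx_js_j .$$

A test parameter lies in $Z$ exactly when $\Delta(\lambda)>\theta$.

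Introduce new unknowns for the reciprocals and the partial products, and write each condition $a>0$ as $a\tilde a^2=1$ with a new unknown $\tilde a$. Then $Z$ is a projection of a real algebraic set in $O(n)$ unknowns, defined by equations of bounded degree. By Milnor [14], a real algebraic set in $R^l$ defined by equations of degree at most $D$ has at most $D(2D-1)^{l-1}$ connected components. So $Z$ has $2^{O(n)}$ components. An alternating sequence of length $2N$ requires at least $N$ of them. $\square$

We now show that the term $\rho$ in Theorem 4.2 is also sharp. For $1\le a\le\sqrt n$, define

$$d(x):=P_A\Big(\frac{g(x)}{2n}X^{-1}e-c\Big),\qquad \Phi_a(x):=\frac1a\,\phi^K(x)+a\ln\|d(x)\|.\tag{14}$$

The projection is taken in the original variables, so $\Phi_a$ is not scale invariant. Since $\|d(x)\|^2$ is a quotient of Gram determinants, $\Phi_a$ is evaluated in one round of width $2n$.

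The proof below uses the fact that the rates of decrease of $\phi^K$ and of $\ln\|d\|$ cannot both be small. A similar product estimate, along central paths, appears in Nesterov and Nemirovski [16] and in Dvurechensky and Nesterov [4].

**Theorem 5.2** *For $1\le a\le\sqrt n$, the closed form $2\Phi_a$ is a potential function of type $(5n/a,\,2a)$, with $K(\kappa)=O(a(\kappa+\ln n))$.*

**Proof.** For an optimal $x^*$,

$$d(x)^T(x^*-x)=\frac{g(x)}{2n}(e^TX^{-1}x^*-n)+g(x)\ge\frac{g(x)}2.\tag{15}$$

Thus $d(x)\ne0$, and $\Phi_a$ is well defined.

To prove (A1), follow the curve $\dot x=d(x)$ and write $\bar d=X^{-1}d$. Since $d=-(g/2n)P_A\nabla\phi^K$, the function $\phi^K$ decreases at the rate $\alpha:=2n\|d\|^2/g>0$. Differentiating the definition of $\phi^K$ gives $\dot g/g=(e^T\bar d-\alpha)/(2n)$. Differentiating $d$ gives

$$d^T\dot d=\frac{\dot g}{2n}\,e^T\bar d-\frac g{2n}\|\bar d\|^2 .$$

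Divide by $\|d\|^2=\alpha g/(2n)$ and use $|e^T\bar d|\le\sqrt n\|\bar d\|$. The derivative of $\ln\|d\|$ is then

$$\frac1\alpha\Big(\frac{(e^T\bar d-\alpha)\,e^T\bar d}{2n}-\|\bar d\|^2\Big)\le-\frac{\|\bar d\|^2}{2\alpha}+\frac{\|\bar d\|}{2\sqrt n}.$$

By the arithmetic-geometric mean inequality and $a\le\sqrt n$,

$$\dot\Phi_a\le-\frac\alpha a-\frac{a\|\bar d\|^2}{2\alpha}+\frac{\|\bar d\|}2\le-\Big(\sqrt2-\frac12\Big)\|\bar d\|.$$

Reparametrize the curve so that $\|X^{-1}\dot x\|=1$. On bounded time intervals it stays in a compact subset of $F_+(P)$, so it exists for all time. Let $x^+$ be its point at time $\ln2$. The vector $(\ln(x_j^+/x_j))_j$ has norm at most $\ln2$, so $\|X^{-1}(x^+-x)\|\le\exp(\ln2)-1=1$. The function $\Phi_a$ has fallen by at least $0.9\ln2>1/2$. This proves (A1) for $2\Phi_a$.

To prove (A2), put $\Gamma=(x^0)^Ts^0$ and $\kappa=\phi_n(x^0,s^0)$. Since $P_Ac=P_As^0$ and $g(x^0)\le\Gamma$,

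$$\|d(x^0)\|\le2\Gamma/\min_jx_j^0 .$$

By (1), $\|x-x^*\|\le e^Tx+e^Tx^*\le(g(x)+2\Gamma)/\min_js_j^0$. If $g(x)\ge2^{-t}\Gamma$, then (15) and (2) give

$$\|d(x)\|\ge\frac{2^{-t}}6\min_js_j^0\ge\frac{2^{-t}\,\Gamma\exp(-\kappa-1)}{6n\max_jx_j^0}.$$

Combining these two bounds with (4), we obtain

$$\Phi_a(x^0)-\Phi_a(x)\le\frac{2nt\ln2+\kappa}a+a\big((t+\ell(x^0))\ln2+\kappa+1+\ln(12n)\big).$$

Since $a\le n/a$ and $6\ln2<5$, the theorem follows. $\square$

**Corollary 5.3** *For large $n$ and $\sqrt{\ln n}\le\rho\le\sqrt n$, the best rate $r$ of a closed-form potential function of type $(r,\rho)$ is $\Theta(n/\rho)$.*

**Proof.** Combine Theorem 4.2 with Theorem 5.2 for $a=\rho/2$. The constant in the lower bound depends on the number of rounds and on the exponent of the width. $\square$

## 6 Conclusion

One might ask four things of a potential function: that it use only the primal point, that it be scale invariant, that it have a closed form, and that it have rate $O(\sqrt n)$. In the sense of Definition 2.1 and Section 4, no function has all four. Any three are possible. The primal-dual function gives up the first, $\Phi_{\sqrt n}$ the second, Todd's function the third, and Karmarkar's function the fourth. The implicit character of $\psi$, which shaped the algorithms of [12], therefore cannot be removed by a better scale-invariant formula of this kind, even one that uses the exact optimal value.

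For a problem presented with $x^0=e$, the term $\rho\,\ell(x^0)$ vanishes, and $\Phi_{\sqrt n}$ is another primal-only function that certifies $O(\sqrt n)$ iterations per bit. It does so by preferring one scaling of the variables, as Theorem 4.2 says it must. We have shown that its reducing steps exist, but we have not studied how to compute them efficiently.

Two gaps remain. For scale-invariant closed forms, the best rate lies between order $n/\sqrt{\ln n}$ and order $n$. For $\rho=0$ and rates well between $\sqrt n$ and $n$, we do not know whether the alternation number $2^{\Omega((n/r)^2)}$ required by Theorem 3.5 is also sufficient.

## References

[1] K. M. Anstreicher. The worst-case step in Karmarkar's algorithm. *Mathematics of Operations Research*, 14:294–302, 1989.

[2] J. A. De Loera, B. Sturmfels, and C. Vinzant. The central curve in linear programming. *Foundations of Computational Mathematics*, 12:509–540, 2012.

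[3] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8:96–97, 1979.

[4] P. Dvurechensky and Yu. Nesterov. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022, 2024.

[5] R. M. Freund. Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function. *Mathematical Programming*, 51:203–222, 1991.

[6] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.

[7] S. Goldwasser and S. Micali. Probabilistic encryption. *Journal of Computer and System Sciences*, 28:270–299, 1984.

[8] C. C. Gonzaga. Large step path-following methods for linear programming, Part II: Potential reduction method. *SIAM Journal on Optimization*, 1:280–292, 1991.

[9] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *Proceedings of the 36th IEEE Symposium on Foundations of Computer Science*, pages 538–545, 1995.

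[10] N. K. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[11] M. Kojima, S. Mizuno, and A. Yoshise. An $O(\sqrt nL)$ iteration potential reduction algorithm for linear complementarity problems. *Mathematical Programming*, 50:331–342, 1991.

[12] A.-P. Liao. Some variants of Todd's low-complexity algorithm. Technical Report 1032, School of Operations Research and Industrial Engineering, Cornell University, 1992.

[13] C. McDiarmid. On the improvement per iteration in Karmarkar's algorithm for linear programming. *Mathematical Programming*, 46:299–320, 1990.

[14] J. Milnor. On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15:275–280, 1964.

[15] K. Mulmuley. Lower bounds in a parallel model without bit operations. *SIAM Journal on Computing*, 28:1460–1509, 1999.

[16] Yu. Nesterov and A. Nemirovski. Primal central paths and Riemannian distances for convex sets. *Foundations of Computational Mathematics*, 8:533–560, 2008.

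[17] M. J. D. Powell. On the number of iterations of Karmarkar's algorithm for linear programming. *Mathematical Programming*, 62:153–197, 1993.

[18] K. Tanabe. Centered Newton method for mathematical programming. In *System Modelling and Optimization*, volume 113 of *Lecture Notes in Control and Information Sciences*, pages 197–206. Springer, 1988.

[19] M. Telgarsky. Benefits of depth in neural networks. In *Proceedings of the 29th Conference on Learning Theory*, pages 1517–1539, 2016.

[20] M. J. Todd. A low complexity interior point algorithm for linear programming. *SIAM Journal on Optimization*, 2:198–209, 1992.

[21] M. J. Todd. Potential-reduction methods in mathematical programming. *Mathematical Programming*, 76:3–45, 1997.

[22] M. J. Todd and Y. Ye. A centered projective algorithm for linear programming. *Mathematics of Operations Research*, 15:508–529, 1990.

[23] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Annals of Operations Research*, 62:233–252, 1996.

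[24] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

[25] Y. Ye. An $O(n^3L)$ potential reduction algorithm for linear programming. *Mathematical Programming*, 50:239–258, 1991.
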